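\documentclass[twoside,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{pifont}
\usepackage{tikz}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\independent}{\mbox{${}\perp\mkern-11mu\perp{}$}}
\newcommand{\given}{\,|\,}
\newcommand{\PA}[1]{\mathbf{PA}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\spn}{\mathrm{sp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{On the Intersection Property of Conditional Independence in Generic Nonlinear Models without a Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the intersection property of conditional independence for distributions that may have fewer degrees of freedom than variables, and hence no density. The variables are generated along a directed acyclic graph by smooth functions, starting from sources whose joint density is positive exactly on an open set. For almost all choices of the functions, we prove that whatever can be computed from each of two sets of variables is determined by certain nodes of the graph, together with the connected component of their level set. These nodes are found by maximum flow computations. For linear functions the statement is false. We obtain a graphical criterion that is necessary and sufficient for the intersection property to hold, up to a discrete label, for all such source distributions. Without genericity, the intersection property is undecidable. As an application to causal inference, let covariates follow a generic nonlinear factor model with $d$ factors. The parents of an additive noise response with a $C^1$ regression function are then identifiable if there are fewer than $d$ of them. For linear factor models the limit is $d/2$.
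\end{abstract}

\section{Introduction}
\subsection{Application to Causal Inference}
Before we can speak of \emph{the} direct causes of a response, we have to exclude that two different sets of variables explain it equally well. The usual tool is the intersection property of conditional independence (Definition~\ref{def:inters}). It makes Markov boundaries unique \citep{Pearl1988} and it enters the identifiability proof for additive noise models \citep{Peters2014}. Traditionally, it is derived from a strictly positive density. \citet{Peters2015} found the exact condition for continuous densities: the connected components of the support have to be linked by axis-parallel lines. If they are not, the property still holds after conditioning on a discrete label. The finite case is treated by \citet{SanMartin2005} and \citet{Fink2011}.

These results do not apply if some equations are free of noise, or if many features are driven by a few factors. The data then lie on a set of lower dimension, and multiple Markov boundaries become a serious problem \citep{Statnikov2013}. For such distributions there is the abstract criterion of \citet{Dawid1980}, and there is an explicit one for singular Gaussians \citep{SanMartin2005}; see \citet{Boege2025} for a recent survey. The Gaussian answer is discouraging. Two sets of variables share a non-constant function as soon as their dimensions add up to more than their joint dimension. We show that generic nonlinear models behave differently.

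\subsection{Main Contributions}
Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. For every graph and almost all smooth mechanisms, the information common to two sets of variables is carried by nodes of the graph, up to a label for connected components. This yields a necessary and sufficient graphical criterion for the weak intersection property to hold for all source distributions in our class. Under this criterion the support condition of \citet{Peters2015} stays necessary and sufficient for the intersection property itself, although there need not be a density (Corollary~\ref{cor:main}).

In Section~\ref{sec:appl} we determine, for the same models, which sets of covariates can replace the parents of a response (Proposition~\ref{prop:parents}). In factor models, nonlinearity almost doubles the number of identifiable parents (Corollary~\ref{cor:factor}). We also obtain an observable invariant that separates latent structures which linear models cannot distinguish (Proposition~\ref{prop:dim}). Section~\ref{sec:ex} shows that some restriction on the distributions is unavoidable, since the general problem is undecidable (Proposition~\ref{prop:undec}).

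Statements about almost all mechanisms are familiar from faithfulness \citep{Meek1995, Boeken2024}. Those results, like the separation criterion of \citet{Geiger1990} for deterministic nodes, concern independences among the variables of the model. Here, the response is arbitrary and may be chosen after the mechanisms.

Our proof uses Lie brackets. That they govern which points can be reached along two foliations is due to \citet{Chow1939}. The idea has been used for ergodicity \citep{Brin1974} and for pairs of projections \citep{Christ1999}, and \citet{Lobry1972} showed that two generic unconstrained vector fields generate all directions. Our vector fields are constrained by a graph. The new step is to compute the directions they generate, outside a set of codimension two. For this we use the classical method of Darboux polynomials. The guiding idea that generic functions satisfy only the obvious relations is known from model theory \citep{Hrushovski1993, Koiran2003}, but we use no result from there.

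\subsection{Structural Equations and the Intersection Property}
Let $\mathcal{G}$ be a directed acyclic graph on a finite set $V$. The nodes without parents are called \emph{sources}. They form a set $S$ of size $d$, and we write $Z = X_S$. All other variables satisfy
\begin{equation} \label{eq:sem}
X_v = f_v(X_{\PA{v}})\,, \qquad v \notin S\,,
\end{equation}
with smooth, that is $C^\infty$, \emph{mechanisms} $f_v: \R^{\PA{v}} \rightarrow \R$. Solving the equations gives $X_v = x_v(Z)$ for smooth functions $x_v$ on $\R^d$. Any of the variables may be unobserved. We make two assumptions.
\begin{itemize}
\item[(A0)] $Z$ has a Lebesgue density that is positive on an open set $\Omega \subseteq \R^d$ and zero elsewhere. The sources may be dependent.
\item[(A1)] The mechanisms are drawn independently at random. The vector of all partial derivatives of $f_v$ of orders $0, \ldots, n$ at a point $x$ has a Lebesgue density, which is bounded uniformly for $x$ in compact sets. Here, $n = n(\mathcal{G})$ is a finite order that is fixed in Section~\ref{sec:proofmain}.
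\end{itemize}
``Almost all mechanisms'' always refers to a distribution satisfying (A1). The mechanisms are drawn once and then held fixed. The exceptional null set will depend neither on the distribution of $Z$ nor on the response.

For example, we may start from arbitrary smooth mechanisms and add independent stationary Gaussian processes with smooth paths and a spectral density, however small their variance. We may also add polynomials of a fixed degree of at least $n$ with independent Gaussian coefficients. In both cases the derivatives form a non-degenerate Gaussian vector whose covariance is continuous in $x$. In particular, our results hold for Lebesgue almost all polynomial mechanisms of sufficiently high degree.

Noisy equations are included. For $X_v = f_v(X_{\PA{v}}, N_v)$, we regard $N_v$ as a source. For an additive equation $X_v = f_v(X_{\PA{v}}) + N_v$ with independent noise, we delete the incoming edges and regard $X_v$ itself as a source. This preserves (A0) if $f_v$ is continuous and the density of $N_v$ is positive exactly on an open set. Such an $f_v$ need not be generic.

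\begin{definition}[Intersection Property] \label{def:inters}
Let $A,B,C \subseteq V$ be disjoint and let $Y$ be any random variable that is defined jointly with $X_V$. The \emph{intersection property} holds if
\begin{equation} \label{eq:prem}
Y \independent X_A \given X_B, X_C \quad \text{and} \quad Y \independent X_B \given X_A, X_C
\end{equation}
together imply $Y \independent (X_A,X_B) \given X_C$.
\end{definition}
All $\sigma$-fields are completed by the null sets. Following \citet{Gacs1973}, we call $\sigma(X_A) \cap \sigma(X_B)$ the \emph{common information} of $X_A$ and $X_B$. Its role is well known \citep{Dawid1980}. Put $\mathcal{F} = \sigma(X_{A \cup C}) \cap \sigma(X_{B \cup C})$. Then
\begin{equation} \label{eq:dawid}
\eqref{eq:prem} \quad \Longleftrightarrow \quad Y \independent (X_A,X_B) \given \mathcal{F}\,,
\end{equation}
because both sides say that $\E[w(Y) \given X_{A\cup B \cup C}]$ is $\mathcal{F}$-measurable for all bounded $w$. Hence the intersection property holds for all $Y$ if and only if $\mathcal{F} = \sigma(X_C)$. The difficulty is to find $\mathcal{F}$.

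\section{Examples and Counter Examples} \label{sec:ex}
In this section $C$ is empty. Without a density, connectedness of the support no longer decides the question.
\begin{example} \label{ex:curv}
Let $Z$ be uniform on $(0,1)^3$ and consider
$$
X_A = (Z_1, Z_2)\,, \qquad X_B = (Z_3,\; Z_1 + Z_2 + Z_3 + \varepsilon Z_2 Z_3)\,.
$$
For every $\varepsilon$ the support is a connected hypersurface in $\R^4$. For $\varepsilon = 0$ the sum $Z_1 + Z_2$ is common information, so the intersection property fails. For $\varepsilon \neq 0$ it holds. Indeed, a bounded function $h(Z)$ that is a function of $X_A$ and of $X_B$ is annihilated, in the sense of distributions, by the vector fields $\partial_3$ and $\partial_2 - (1+\varepsilon z_3) \partial_1$. It is then also annihilated by their bracket $-\varepsilon \partial_1$, and so it is constant.
\end{example}

Nonlinearity cannot remove common information that is enforced by the graph.
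\begin{example} \label{ex:graphs}
Consider Figure~\ref{fig:graphs} with $X_A = (X_1,X_2)$ and $X_B = (X_3,X_4)$. With generic linear mechanisms, both graphs give one-dimensional common information, and a linear change of the sources turns a model for $\mathcal{G}_1$ into a model for $\mathcal{G}_2$. With generic nonlinear mechanisms, both pairs in $\mathcal{G}_2$ still determine $Z_2$ locally. For $\mathcal{G}_1$, however, Theorem~\ref{thm:main} shows that the common information is trivial whenever $\Omega$ is connected.
\end{example}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[line width=0.5pt, inner sep=0.5mm, shorten >=1pt]
\foreach \i in {1,2,3} {\node[circle,draw,dashed] (z\i) at (1.2*\i+0.6,1.6) {$Z_\i$};}
\foreach \j in {1,2,3,4} {\node[circle,draw] (x\j) at (1.2*\j,0) {$X_\j$};}
\foreach \i in {1,2,3} {\foreach \j in {1,2,3,4} {\draw[->] (z\i) -- (x\j);}}
\node at (3,-0.9) {$\mathcal{G}_1$};
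\foreach \i in {1,2,3} {\node[circle,draw,dashed] (u\i) at (1.2*\i+6.6,1.6) {$Z_\i$};}
\foreach \j in {1,2,3,4} {\node[circle,draw] (y\j) at (1.2*\j+6,0) {$X_\j$};}
\foreach \i/\j in {1/1,1/2,2/1,2/2,2/3,2/4,3/3,3/4} {\draw[->] (u\i) -- (y\j);}
\node at (9,-0.9) {$\mathcal{G}_2$};
\end{tikzpicture}
\end{center}
\caption{Example~\ref{ex:graphs}. In both graphs, any $k$ of the four observed variables generically have a support of dimension $\min(k,3)$.}
\label{fig:graphs}
\end{figure}

One may hope for an explicit criterion that covers all distributions with a simple description. The next result rules this out.
\begin{proposition}[Undecidability] \label{prop:undec}
Let $W_1, \ldots, W_k \subset \R^3$ be boxes and let $\tau_1, \ldots, \tau_k$ be invertible affine maps of $\R^3$, all given by rational numbers. Draw $i$ uniformly, draw $X_A$ uniformly from $W_i$, and put $X_B = \tau_i(X_A)$. No algorithm decides from these data whether the intersection property holds for all $Y$.
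\end{proposition}

\section{Necessary and sufficient condition for generic mechanisms} \label{sec:main}
We need one graphical and one topological notion.
\begin{definition} \label{def:span}
\begin{itemize}
\item[(i)] The \emph{rank} $r(A)$ of $A \subseteq V$ is the largest number of vertex-disjoint directed paths from $S$ to $A$. Paths of length zero are allowed. The \emph{span} of $A$ is
$$
\spn(A) := \{v \in V \,:\, r(A \cup \{v\}) = r(A)\}\,.
$$
A set that equals its span is called a \emph{flat}.
\item[(ii)] Let $H \subseteq V$. The \emph{components} for $H$ are the path-connected components of the level sets $\{z \in \Omega : x_H(z) = c\}$. A \emph{component label} is a measurable function $\gamma: \Omega \rightarrow \mathbb{N}$ with the following property: outside a null set, two points of the same level set have the same label if and only if they lie in the same component. We write $\Gamma_H = \gamma(Z)$.
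\end{itemize}
\end{definition}
Ranks are values of maximum flows, so spans can be computed in polynomial time. The same ranks govern linear models \citep{Lindstrom1973, Sullivant2010}. In Example~\ref{ex:graphs}, the set $\spn(A) \cap \spn(B)$ is empty for $\mathcal{G}_1$ and consists of the node $Z_2$ for $\mathcal{G}_2$.

\begin{theorem}[Common Information] \label{thm:main}
For almost all mechanisms the following holds. Let $A,B,H \subseteq V$ satisfy $\spn(H) = \spn(A) \cap \spn(B)$; one may always take $H = \spn(A) \cap \spn(B)$.
\begin{itemize}
\item[(i)] For every source distribution satisfying (A0), a component label for $H$ exists, and
$$
\sigma(X_A) \cap \sigma(X_B) \subseteq \sigma(X_H, \Gamma_H)\,.
$$
\item[(ii)] Conversely, almost every $z \in \R^d$ has a neighbourhood on which $x_H$ is a smooth function of $x_A$ and also a smooth function of $x_B$.
\end{itemize}
In particular, the common information is trivial if the spans of $A$ and $B$ are disjoint and $\Omega$ is connected.
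\end{theorem}

Now let $A,B,C$ be disjoint and consider the graphical condition
\begin{equation} \label{eq:crit}
\spn(A \cup C) \cap \spn(B \cup C) = \spn(C)\,.
\end{equation}
Given $X_C = c$, we look at the components for $C$ that have positive conditional probability. Two of them are \emph{linked} if the conditional distributions of $X_A$ on them are not mutually singular, or if the same is true for $X_B$. Components are \emph{equivalent} if a finite chain of links joins them. Let $U$ be the smallest label in the equivalence class of the component that contains $Z$.

\begin{corollary}[Intersection Property] \label{cor:main}
For almost all mechanisms the following holds.
\begin{itemize}
\item[(i)] Assume \eqref{eq:crit} and (A0). Then $\mathcal{F} = \sigma(X_C,U)$. Thus, for every $Y$, \eqref{eq:prem} implies the weak intersection property
\begin{equation} \label{eq:weak}
Y \independent (X_A,X_B) \given X_C, U\,.
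\end{equation}
The intersection property holds for all $Y$ if and only if, for almost every value of $X_C$, all components are equivalent. This is the case if the level sets of $x_C$ in $\Omega$ are path-connected.
\item[(ii)] Assume that \eqref{eq:crit} fails. Then almost every $z$ has a neighbourhood with the following property. Whenever (A0) holds with $\Omega$ inside this neighbourhood, some $Y$ satisfies \eqref{eq:prem} and violates \eqref{eq:weak}, even if $U$ is replaced by any other discrete function of $Z$.
\end{itemize}
\end{corollary}
Suppose that $V = S = A \cup B \cup C$. Then \eqref{eq:crit} is automatic, and two components are linked exactly if their projections overlap. We recover the result of \citet{Peters2015} for Lebesgue densities. For the graph $\mathcal{G}_1$, on the other hand, \eqref{eq:crit} holds although $(X_A,X_B)$ has no density.

\section{Application to Causal Discovery} \label{sec:appl}
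Let $O \subseteq V$ be the set of observed covariates and consider a response
\begin{equation} \label{eq:anm}
Y = g(X_P) + N\,,
\end{equation}
with parents $P \subseteq O$ and noise $N$ independent of $Z$. We assume that $g$ is continuously differentiable and that, for each $j \in P$, the derivative $\partial_j g(X_P)$ is nonzero with positive probability. The function $g$ is not assumed to be generic. We call $M \subseteq O$ a \emph{Markov blanket} if $Y \independent X_O \given X_M$. The parent set of any competing equation for $Y$, with noise independent of $X_O$, is a Markov blanket.

\begin{proposition} \label{prop:parents}
For almost all mechanisms the following holds. Let $P, M \subseteq O$ and $r(P) = |P|$. There are a source distribution satisfying (A0) and a response~\eqref{eq:anm} for which $M$ is a Markov blanket if and only if
\begin{equation} \label{eq:replace}
\spn(P) \cap \spn(M) \not\subseteq \spn(P \setminus \{j\}) \qquad \text{for all } j \in P\,.
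\end{equation}
\end{proposition}
An important special case is the factor model $X_j = f_j(Z_1, \ldots, Z_d)$, $j \in O$, with $|O| > d$. With Gaussian process mechanisms, it is the noise-free version of the model of \citet{Lawrence2005}.

\begin{corollary} \label{cor:factor}
For almost all mechanisms of the factor model the following holds, for every source distribution satisfying (A0) and every response~\eqref{eq:anm} with $|P| < d$. Each Markov blanket with fewer than $d$ elements contains $P$. Hence $P$ is identifiable from the distribution of $(X_O,Y)$, as the unique Markov blanket of smallest size.
\end{corollary}
The bound is sharp. Any $d$ covariates are local coordinates at almost every point, so they form a Markov blanket if $\Omega$ is a small neighbourhood of such a point.

Linear factor models with generic loadings have the lower threshold that is familiar from sparse recovery \citep{Donoho2003}. There, any $d+1$ covariates satisfy a linear relation with nonzero coefficients. If $d/2 < |P| \leq d$, some linear response therefore has a second Markov blanket of size $d+1-|P| \leq |P|$. If $|M| \leq |P| \leq d/2$, then $X_{P \cup M}$ satisfies (A0), and Proposition~\ref{prop:parents} with these variables as sources gives $M = P$. Table~\ref{tab:ident} compares the two cases.

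\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c}
factor model & number of parents & $P$ identifiable \\ \hline \hline
generic linear & $|P| \leq d/2$ & \cmark \\ \hline
generic linear & $d/2 < |P| \leq d$ & \xmark \\ \hline
generic nonlinear & $|P| \leq d-1$ & \cmark\ (Corollary~\ref{cor:factor}) \\ \hline
generic nonlinear & $|P| = d$ & \xmark
\end{tabular}
\end{center}
\caption{A check mark means that $P$ is the unique smallest Markov blanket for all source distributions satisfying (A0) and all responses~\eqref{eq:anm}.}
\label{tab:ident}
\end{table}

Theorem~\ref{thm:main} also identifies latent variables. Suppose that $X_H$ is a function of each of two observed views $X_A$ and $X_B$, and that the level sets of $x_H$ in $\Omega$ are path-connected. Then $\sigma(X_H)$ equals the common information of the views. Results of this type in multi-view learning require the private parts of the views to be conditionally independent or to vary freely \citep[e.g.][]{Kugelgen2021, Karakasis2026}. Here, they may be tied by deterministic relations.

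The dimension of the shared part can be identified without any assumption of invertibility or connectedness. Let $\kappa(A,B)$ be the largest $k$ for which there are smooth maps $\varphi: \R^A \rightarrow \R^k$ and $\psi: \R^B \rightarrow \R^k$ such that the measure
$$
\mathbb{P}\big(\varphi(X_A) \in \cdot\,,\ \varphi(X_A) = \psi(X_B)\big)
$$
has a nonzero absolutely continuous part. This number depends only on the distribution of $(X_A,X_B)$.
\begin{proposition} \label{prop:dim}
For almost all mechanisms and every source distribution satisfying (A0),
$$
\kappa(A,B) = r\big(\spn(A) \cap \spn(B)\big)\,.
$$
For linear mechanisms with generic coefficients, $\kappa(A,B) = r(A) + r(B) - r(A \cup B)$.
\end{proposition}
In linear models, $\kappa$ thus adds nothing to the ranks of the observed sets. In generic nonlinear models it does: it distinguishes the two graphs of Figure~\ref{fig:graphs}.

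\section{Conclusion}
For almost all smooth mechanisms, the existence of a density can be replaced by the graphical condition~\eqref{eq:crit}. Under this condition, the intersection property is decided by the connected components of the conditional supports. The reason is that generic nonlinear systems, unlike linear ones, have no continuous common information beyond what their nodes carry. For causal inference, this means that parents can be identifiable even if the covariates satisfy many deterministic relations.

The results have three limitations. If~\eqref{eq:crit} fails, we prove failure only for sources with small support; for a given large support we make no claim. The order $n(\mathcal{G})$ is finite, but we give no bound on it. Finally, all statements concern distributions and not finite samples.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:undec}}
\begin{proof}
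Consider a deterministic machine with two stacks. A transition reads the state and the two top symbols, changes the state, and replaces these symbols by words. The bottom marker $\#$ is never removed. It is undecidable whether such a machine reaches its halting state from empty stacks, since it can simulate a Turing machine. We add a third stack, on which each transition pushes its own name.

Let $b$ be the total number of symbols. We allow arbitrary infinite stacks and read them as expansions in base $b$. Up to null sets, the configurations are then the points of finitely many disjoint unit cubes in $\R^3$, one for each state. Each transition is a rational affine bijection between two boxes. Because of the third stack, a configuration has at most one predecessor. A backward step removes a name from that stack, which almost surely contains $\#$. So almost every configuration descends from a unique \emph{root}, that is, a configuration without predecessor. The roots form a finite disjoint union of boxes. We can take one of them to be the box $W^*$ of configurations with the initial state and with $\#$ on top of all three stacks.

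Add two further cubes $W'$ and $W''$. Our list of maps consists of
\begin{itemize}
\item the identity on every cube, and all transitions;
\item the eight branches of the doubling map modulo one, on $W'$ and on $W''$;
\item an affine bijection from $W^*$ to $W'$;
\item affine bijections to $W''$ from every other box of roots and from the cube of the halting state.
\end{itemize}
Since the identities are included, the common information consists of the variables $h(X_A)$ with $h$ almost everywhere invariant under all these maps. The doubling map is ergodic, so $h$ is constant on $W'$ and constant on $W''$. It takes one of these two values on the roots, and therefore almost everywhere. If the machine halts, the two values agree. If it does not, the indicator of $W'$, $W^*$ and the descendants of $W^*$ is invariant and not constant. By~\eqref{eq:dawid}, the intersection property holds for all $Y$ if and only if the machine halts.
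\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{sec:proofmain}
In Steps 1 and 2 we treat the derivatives of the mechanisms as indeterminates and compute Lie brackets formally. Step~3 transfers the result to almost all mechanisms, and Step~4 applies it to measurable functions.

\paragraph{Step 1, formal vector fields.}
Let $R$ be the real polynomial ring in the variables $y_{v,\alpha}$, where $v \notin S$ and $\alpha$ is a multi-index on $\PA{v}$ of order $|\alpha| \geq 1$. The variable $y_{v,\alpha}$ stands for $\partial^\alpha f_v$. The ring $R$ has unique factorization, and we denote its field of fractions by $F$. We write $\lambda_{vu} = y_{v,e_u}$ for the variables of order one and $R_1$ for the subring they generate. Let $\T$ be the space of all $\xi \in F^V$ with
\begin{equation} \label{eq:lin}
\xi_v = \sum_{u \in \PA{v}} \lambda_{vu}\, \xi_u \qquad \text{for all } v \notin S\,,
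\end{equation}
and put $\T_A = \{\xi \in \T : \xi_v = 0 \text{ for all } v \in A\}$. A vector in $\T$ is determined by its entries in $S$, which are arbitrary. We call it \emph{polynomial} if all its entries lie in $R$.

We use the following theorem of \citet{Lindstrom1973}.
\begin{itemize}
\item[(L)] If the coefficients $\lambda_{vu}$ are algebraically independent elements of an extension field of $\R$, then the solutions of~\eqref{eq:lin} that vanish on $A$ form a space of dimension $d - r(A)$.
\end{itemize}
(The minors of the map $\xi_S \mapsto \xi_A$ are signed sums over systems of disjoint paths, and different systems give different monomials.) Thus $\spn(A)$ is the set of coordinates that vanish on $\T_A$. It follows that $\T_A = \T_{\spn(A)}$, and that spans and intersections of flats are flats. We call $v \notin S$ \emph{inner} for a flat $K$ if $\PA{v} \subseteq K$. In this case $v \in K$, too. Let $R^K$ be the subring generated by the variables $y_{v,\alpha}$ of the inner nodes.

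For $\xi, \eta \in \T$ we define a derivation $\delta_\xi$ of $F$ and a bracket by
$$
\delta_\xi\, y_{v,\alpha} = \sum_{u \in \PA{v}} y_{v,\alpha + e_u}\, \xi_u\,, \qquad [\xi,\eta]_v = \delta_\xi \eta_v - \delta_\eta \xi_v\,.
$$
The bracket satisfies~\eqref{eq:lin}, because the additional terms $y_{v,e_u+e_w}(\xi_w \eta_u - \eta_w \xi_u)$ cancel in the sum over $u$ and $w$. Each $\T_A$ is closed under brackets. The derivation $\delta_\xi$ is $F$-linear in $\xi$, and we can write $\delta_\xi = \sum_{s \in S} \xi_s \delta_s$ with derivations $\delta_s$ that map $R$ into $R$. For $c \in F$ we have $[\xi, c\eta] = c[\xi,\eta] + (\delta_\xi c)\eta$. Hence, if a set is closed under brackets, so is its linear hull over $F$.

\begin{lemma} \label{lem:darboux}
Let $K$ be a flat and $0 \neq q \in R$. If $q$ divides $\delta_\xi q$ for all $\xi \in \T_K \cap R_1^V$, then $q \in R^K$.
\end{lemma}
\begin{proof}
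Write $q = q_1^e q_2$ with $e \geq 1$, where $q_1$ is irreducible and does not divide $q_2$. The product rule shows that $q_1$ divides $e q_2 \delta_\xi q_1$, and so it divides $\delta_\xi q_1$. We may therefore assume that $q$ is irreducible.

Suppose that $q$ involves variables of a node $v$ that has a parent $u_0 \notin K$. Let $k$ be their largest order and let $\xi \in \T_K \cap R_1^V$. For $|\beta| = k+1$, neither $q$ nor $\xi$ involves $y_{v,\beta}$. So $q$ divides
$$
\frac{\partial (\delta_\xi q)}{\partial y_{v,\beta}} = \sum_{(\alpha,u)\,:\, \alpha + e_u = \beta} \xi_u\, \frac{\partial q}{\partial y_{v,\alpha}}\,.
$$
With indeterminates $t = (t_u)_{u \in \PA{v}}$, this says that
$$
\Big(\sum_{u \in \PA{v}} \xi_u t_u\Big) \Big(\sum_{|\alpha| = k} \frac{\partial q}{\partial y_{v,\alpha}}\, t^\alpha\Big) = 0
$$
in the integral domain $(R/q)[t]$. The second factor is not zero, since $q$ does not divide a nonzero derivative of itself. We conclude that
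\begin{equation} \label{eq:div}
q \text{ divides } \xi_u \qquad \text{for all } u \in \PA{v} \text{ and all } \xi \in \T_K \cap R_1^V\,.
\end{equation}
The space $\T_K$ has a basis in $R_1^V$, and $\xi_{u_0} \neq 0$ for one of its members because $K$ is a flat. So $q \in R_1$, and $q$ involves $\lambda_{vw}$ for some $w \in \PA{v}$.

Put $\ell = d - r(K) \geq 1$. We can choose the basis such that it stays linearly independent modulo $q$. To see this, take a nonzero $\ell \times \ell$ minor of the basis that contains the smallest power of $q$, and multiply by the inverse of the corresponding submatrix. This submatrix becomes the identity, and by Cramer's rule no entry has $q$ in its denominator. Then clear the denominators by a factor prime to $q$.

Reducing modulo $q$ gives $\ell$ independent solutions of~\eqref{eq:lin} over the field of fractions of $R_1/q$. They vanish on $K$ and, by~\eqref{eq:div}, on $\PA{v}$. They therefore remain solutions if the coefficient $\lambda_{vw}$ is replaced by a new indeterminate. After this replacement the coefficients are algebraically independent, because $q$ divides no nonzero polynomial that is free of $\lambda_{vw}$. By (L), the solutions that vanish on $K \cup \{u_0\}$ form a space of dimension $\ell - 1$. This is a contradiction.
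\end{proof}

\paragraph{Step 2, the directions generated by two flats.}
In this step, $K$ and $L$ are flats and $I = K \cap L$.
\begin{lemma} \label{lem:generate}
Let $\mathcal{W}$ be an $F$-subspace with $\T_K + \T_L \subseteq \mathcal{W} \subseteq \T_I$ that is closed under brackets. Then $\mathcal{W} = \T_I$.
\end{lemma}
\begin{proof}
Choose $K_0 \subseteq K$ with $|K_0| = r(K_0) = r(K)$. A linear form on $\T$ that vanishes on $\mathcal{W}$ vanishes on $\T_K$. It can thus be written uniquely as $\eta \mapsto \sum_{b \in K_0} c_b \eta_b$. Let $\mathcal{N} \subseteq F^{K_0}$ be the space of these coefficient vectors. It suffices to show that a basis of $\mathcal{N}$ annihilates $\T_I$.

For $\xi \in \T_K$, $\eta \in \mathcal{W}$ and $b \in K_0$ we have $[\xi,\eta]_b = \delta_\xi \eta_b$. For $c \in \mathcal{N}$ this gives
$$
0 = \delta_\xi \sum_b c_b \eta_b = \sum_b (\delta_\xi c_b) \eta_b + \sum_b c_b [\xi,\eta]_b = \sum_b (\delta_\xi c_b) \eta_b\,,
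$$
so that $\delta_\xi c \in \mathcal{N}$. From now on let $c$ belong to the basis of $\mathcal{N}$ in reduced row echelon form. Then $\delta_\xi c$ vanishes in all pivot positions, and hence $\delta_\xi c = 0$. Write a nonzero entry as $c_b = q/q'$ in lowest terms. From $q' \delta_\xi q = q\, \delta_\xi q'$ we see that both $q$ and $q'$ satisfy the assumption of Lemma~\ref{lem:darboux}. Therefore $c$ involves only variables of nodes that are inner for $K$.

Let $\eta \in \T_I$. Since $L$ is a flat and $F$ is infinite, there is a $\zeta \in \T_L$ with $\zeta_u \neq 0$ for all $u \notin L$. With a new indeterminate $t$, put
$$
\zeta'_u = \zeta_u + t \eta_u \quad \text{for } u \in K\,, \qquad \zeta'_u = \zeta_u \quad \text{for } u \notin K\,.
$$
This vector vanishes on $L$, because $\eta$ vanishes on $K \cap L$. It satisfies equation~\eqref{eq:lin} at all nodes that are inner for $K$, by linearity. It also does so at all nodes that are inner for $L$, where all terms are zero. For each remaining $v \notin S$ we choose one parent $u \notin L$ and replace $\lambda_{vu}$ by
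$$
\lambda'_{vu} = \lambda_{vu} + \frac{\zeta'_v - \sum_{w \in \PA{v}} \lambda_{vw} \zeta'_w}{\zeta'_u} \in F(t)\,.
$$
Then $\zeta'$ solves the modified system. Each $\lambda'_{vu}$ is defined at $t = 0$, where it equals $\lambda_{vu}$. The substitution $\lambda_{vu} \mapsto \lambda'_{vu}$, with all other variables fixed, is therefore injective on $R$. It extends to an embedding of fields $\theta: F \rightarrow F(t)$. No variable of an inner node of $K$ has been changed, so $\theta(c) = c$.

Since $c$ annihilates $\T_L$, it is a linear combination of the equations that define $\T_L$ in $F^V$. Applying $\theta$ shows that $c$ is also a linear combination of the modified equations. These are solved by $\zeta'$, and thus
$$
0 = \sum_b c_b \zeta'_b = \sum_b c_b \zeta_b + t \sum_b c_b \eta_b = t \sum_b c_b \eta_b\,. \qedhere
$$
\end{proof}

Lemma~\ref{lem:generate} leaves open that the brackets degenerate along a hypersurface, across which a common function could jump. The next lemma excludes this. Let $\mathcal{L}$ be the smallest set that contains the polynomial vectors of $\T_K$ and $\T_L$ and is closed under brackets. It consists of polynomial vectors in $\T_I$.
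\begin{lemma} \label{lem:codim}
Let $m = d - r(I) \geq 1$. Among the $m \times m$ minors of the matrices $(\eta^i_s)_{i \leq m,\, s \in S}$ with $\eta^1, \ldots, \eta^m \in \mathcal{L}$, there are finitely many whose greatest common divisor is $1$.
\end{lemma}
\begin{proof}
Let $R'$ be the subring generated by the variables of the nodes that are not inner for $I$. The equations of the inner nodes of $I$ are not needed to define $\T_K$ and $\T_L$. Both spaces therefore have bases with entries in $R'$. All iterated brackets of these basis vectors have entries in $R'$, and by Lemma~\ref{lem:generate} they span $\T_I$. So some minor is a nonzero element of $R'$. The greatest common divisor $q$ of all minors therefore lies in $R'$, and it is already attained by finitely many minors $\Delta_1, \ldots, \Delta_k$.

Let $J$ be the ideal generated by all minors. For $\xi, \eta \in \mathcal{L}$ and $s \in S$ we have
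$$
\delta_\xi \eta_s = [\xi,\eta]_s + \sum_{s' \in S} (\delta_{s'} \xi_s)\, \eta_{s'}\,.
$$
We apply $\delta_\xi$ to a minor and insert this formula. The first term produces minors in which one row $\eta^i$ is replaced by $[\xi,\eta^i]$. The second produces multiples of minors in which one column is replaced by another. Hence $\delta_\xi \Delta_i \in J$, and $q$ divides $\delta_\xi \Delta_i$. By the product rule, $q$ divides $(\Delta_i/q)\, \delta_\xi q$ for every $i$, and so it divides $\delta_\xi q$. Lemma~\ref{lem:darboux} gives $q \in R^K \cap R^L = R^I$. Since $R^I \cap R' = \R$, the polynomial $q$ is constant.
\end{proof}
We fix such minors $\Delta_1, \ldots, \Delta_k$ for every pair of flats with $m \geq 1$. The order $n(\mathcal{G})$ in (A1) is the largest order of a variable occurring in one of them, and at least one.

\paragraph{Step 3, almost all mechanisms.}
For given mechanisms, we substitute $\partial^\alpha f_v(x_{\PA{v}}(z))$ for $y_{v,\alpha}$. This turns $q \in R$ into a smooth function $\hat q$ on $\R^d$, and a polynomial $\xi \in \T$ into the vector field $\hat \xi = \sum_{s \in S} \widehat{\xi_s}\, \partial_s$. By the chain rule, $\hat \xi x_v = \widehat{\xi_v}$ and $\hat \xi \hat q = \widehat{\delta_\xi q}$. In particular, formal brackets become Lie brackets. By (L), the Jacobian $Dx_A$ has rank at most $r(A)$ at every point.

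\begin{lemma} \label{lem:generic}
Almost all mechanisms have the following two properties.
\begin{itemize}
\item[(a)] For every $A \subseteq V$, the rank of $Dx_A$ equals $r(A)$ almost everywhere.
\item[(b)] For every pair of flats $K,L$ there is a closed set $E \subset \R^d$ with Hausdorff measure $\mathcal{H}^{d-1}(E) = 0$, such that at each point outside $E$ the fields $\hat \eta$, $\eta \in \mathcal{L}$, span a space of dimension at least $d - r(K \cap L)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j(z)$ collect the derivatives of orders $0, \ldots, n$ of all $f_v$ at $x_{\PA{v}}(z)$. We go through the nodes in a causal ordering. The point $x_{\PA{v}}(z)$ consists of coordinates of $z$ and of earlier entries of $j(z)$, and $f_v$ is independent of the earlier entries. By (A1), $j(z)$ therefore has a density. This density is bounded on bounded sets, uniformly for bounded $z$.

By (L), some minor of $Dx_A$ of size $r(A)$ is a nonzero polynomial in $j(z)$. For fixed $z$ it is almost surely nonzero, and (a) follows from Fubini's theorem.

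For (b), take $E = \emptyset$ if $m = 0$. Otherwise let $E = j^{-1}(\Sigma)$, where $\Sigma$ is the common real zero set of $\Delta_1, \ldots, \Delta_k$. These polynomials have no common factor, so $\Sigma$ has codimension at least two. It is thus a countable union of compact subsets $\Sigma'$ of submanifolds of codimension at least two. The $\varepsilon$-neighbourhood of each $\Sigma'$ has volume $O(\varepsilon^2)$.

Fix $\Sigma'$, a cube in $\R^d$ and an integer $\ell$. Divide the cube into $O(\varepsilon^{-d})$ small cubes of diameter $\varepsilon$. Let $N_\varepsilon$ be the number of those whose centre $z$ satisfies $\mathrm{dist}(j(z), \Sigma') \leq \ell \varepsilon$. The bound on the density gives $\E N_\varepsilon = O(\varepsilon^{2-d})$. By Fatou's lemma, $\liminf \varepsilon^{d-1} N_\varepsilon = 0$ almost surely along a sequence $\varepsilon \rightarrow 0$. If $j$ is $\ell$-Lipschitz on the cube, the counted cubes cover the part of $j^{-1}(\Sigma')$ in it, and this part is $\mathcal{H}^{d-1}$-null. A countable union over $\ell$, the cubes and the sets $\Sigma'$ proves (b).
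\end{proof}

All remaining proofs use only (a) and (b), and we fix mechanisms with these properties. We record two elementary facts.
\begin{itemize}
\item[(F1)] If $Dx_A(z)$ has rank $r(A)$, then $x_{\spn(A)}$ is a smooth function of $x_A$ near $z$. Indeed, complete $r(A)$ of the functions $x_a$, $a \in A$, to local coordinates. The rank of $Dx_{\spn(A)}$ is at most $r(A)$, so its derivatives in the remaining coordinates vanish.
\item[(F2)] Suppose that a $C^1$ map $(\pi,h)$ into $\R^k \times \R$ is a submersion on a non-empty open subset of $\Omega$. Then, on this subset, $h$ is not almost everywhere a function of $\pi$ and a discrete label. Indeed, the image of Lebesgue measure under $(\pi,h)$ is absolutely continuous, while countably many graphs form a null set.
\end{itemize}
Part (ii) of the theorem follows from (a) and (F1).

\paragraph{Step 4, proof of part (i).}
Put $K = \spn(A)$, $L = \spn(B)$, $I = K \cap L$ and $m = d - r(I)$. Choose $H_0 \subseteq H$ with $|H_0| = r(H_0) = r(I)$ and write $\pi = x_{H_0}$. If $H_0$ is empty, $\pi$ is the map to the one-point space $\R^0$. The open set $\Omega' \subseteq \Omega$ on which $\pi$ is a submersion has full measure. It is the union of open sets $\Omega_1, \Omega_2, \ldots$, each of which has coordinates $(\pi,w)$, $w \in \R^m$, that range over a product of two balls.

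We first construct the label. For $z \in \Omega'$, let $\gamma(z)$ be the smallest $i$ such that $\Omega_i$ meets the component of $z$ in $\Omega' \cap \pi^{-1}(\pi(z))$. Each $\Omega_i$ meets a level set of $\pi$ in a connected and relatively open set. For $z \in \Omega_{i_0}$, the component therefore meets $\Omega_i$ if and only if there is a chain $i_0, i_1, \ldots, i_k = i$ with
\begin{equation} \label{eq:chain}
\pi(z) \in \pi(\Omega_{i_{l-1}} \cap \Omega_{i_l}) \qquad \text{for } l = 1, \ldots, k\,.
\end{equation}
The sets on the right are open, so $\gamma$ is measurable. It also separates the components of each level set of $\pi$ in $\Omega'$. Since $\pi(Z)$ has a density, it is almost surely a regular value of $\pi$, by Sard's theorem. The level set in $\Omega$ of a regular value is a manifold contained in $\Omega'$, and $x_H$ is locally constant on it by (F1). Its components are thus components for $H$. Hence $\gamma$, extended arbitrarily to $\Omega$, is a component label.

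Now let $h = \varphi(x_A) = \psi(x_B)$ almost everywhere on $\Omega$, with bounded measurable $\varphi$ and $\psi$. For a polynomial $\xi \in \T_K$, the local flow of $\hat \xi$ preserves $x_A$ and hence $\varphi(x_A)$. So $\hat \xi h = 0$ on $\Omega$ in the sense of distributions. The same holds for $\T_L$. If two smooth vector fields annihilate a distribution, so does their bracket. Therefore $\hat \eta h = 0$ for all $\eta \in \mathcal{L}$.

These fields are tangent to the level sets of $\pi$. By (b), near each point of $\Omega_i \setminus E$, every coordinate field $\partial/\partial w_l$ is a combination of them with smooth coefficients. Thus $\partial h/\partial w_l = 0$ on $\Omega_i \setminus E$.

This equation extends across $E$. For $d = 1$ the set $E$ is empty, so let $d \geq 2$. We work in the coordinates $(\pi,w)$. Let $\chi$ be a test function and $0 < \varepsilon < 1$. We cover the compact set $E \cap \mathrm{supp}\, \chi$ by finitely many open balls whose radii $\rho_\nu$ satisfy $\sum_\nu \rho_\nu^{d-1} < \varepsilon$. A product of rescaled cut-off functions gives a smooth function $\beta$ that vanishes on these balls and satisfies $\int (|1-\beta| + |\nabla \beta|) = O(\varepsilon)$. We have $\int h\, \partial(\chi \beta)/\partial w_l = 0$. As $h$ is bounded, the limit $\varepsilon \rightarrow 0$ gives $\int h\, \partial \chi/\partial w_l = 0$.

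It follows that $h = h_i(\pi)$ almost everywhere on $\Omega_i$, for some measurable $h_i$. (For $m = 0$ this is immediate.) By Fubini's theorem, $h_i = h_{i'}$ almost everywhere on $\pi(\Omega_i \cap \Omega_{i'})$. We discard the countably many exceptional null sets of values of $\pi$ and follow the chain~\eqref{eq:chain}. This yields
$$
h(z) = h_{\gamma(z)}(\pi(z)) \qquad \text{for almost all } z \in \Omega\,,
$$
so $h(Z)$ is measurable with respect to $\sigma(X_H,\Gamma_H)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
(i) We apply Theorem~\ref{thm:main} to $A \cup C$ and $B \cup C$, with $H = C$. Every bounded $\mathcal{F}$-measurable variable is then of the form $h(X_C,\Gamma_C)$. It remains to see which of these variables are $\mathcal{F}$-measurable. Put
$$
p_i = \mathbb{P}(\Gamma_C = i \given X_A, X_C)\,, \qquad a_{ij}(c) = \E[p_i p_j \given X_C = c]\,.
$$
Given $X_C = c$, the distribution of $X_A$ on component $i$ has a density proportional to $p_i$ with respect to the conditional distribution of $X_A$. So the distributions on components $i$ and $j$ are mutually singular if and only if $a_{ij}(c) = 0$. The same holds with $B$ in place of $A$, and in particular $U$ is measurable. Moreover,
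$$
2\, \E\, \mathrm{Var}\big(h(X_C,\Gamma_C) \given X_A,X_C\big) = \sum_{i,j} \E\Big[\big(h(X_C,i) - h(X_C,j)\big)^2 a_{ij}(X_C)\Big]\,,
$$
and likewise for $B$. Thus $h(X_C,\Gamma_C)$ is $\mathcal{F}$-measurable if and only if, for almost every $c$, the function $h(c,\cdot)$ agrees on linked components. This proves $\mathcal{F} = \sigma(X_C,U)$. The other claims follow from~\eqref{eq:dawid}.

(ii) Choose $v \in \spn(A \cup C) \cap \spn(B \cup C)$ outside $\spn(C)$, and choose $C_0 \subseteq C$ with $|C_0| = r(C_0) = r(C)$. By (a) and (F1), almost every point has a bounded neighbourhood with three properties: $x_v$ is a function of $x_{A \cup C}$ and of $x_{B \cup C}$, the vector $x_C$ is a function of $x_{C_0}$, and $(x_{C_0},x_v)$ is a submersion. Let $\Omega$ lie in this neighbourhood and put $Y = X_v + N$, with standard normal $N$ independent of $Z$. Then \eqref{eq:prem} holds. If \eqref{eq:weak} held for a discrete function $U$ of $Z$, we would have
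$$
X_v = \E[Y \given X_A,X_B,X_C,U] = \E[Y \given X_C,U]\,.
$$
This contradicts (F2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:parents} and Corollary~\ref{cor:factor}}
\begin{proof}
Put $I = \spn(P) \cap \spn(M)$. Suppose that $M$ is a Markov blanket. The smallest conditional median of $Y$ given $X_O$ equals $g(X_P)$ plus a constant, and it is a function of $X_M$. By Theorem~\ref{thm:main}, $g(X_P)$ is a function of $(X_I,\Gamma_I)$. Assume that $I \subseteq \spn(P \setminus \{j\})$ for some $j \in P$. By (a) and (F1), there is a non-empty open subset of $\Omega$ on which $x_P$ is a submersion, $\partial_j g(x_P) \neq 0$, and $x_I$ is a function of $x_{P \setminus \{j\}}$. There, $(x_{P \setminus \{j\}}, g(x_P))$ is a submersion, which contradicts (F2). This proves~\eqref{eq:replace}.

Conversely, assume~\eqref{eq:replace} and choose a point $z$ at which all ranks in (a) are attained. Near $z$ we have $x_v = g_v(x_P)$ for all $v \in I$, with smooth $g_v$, and each such $x_v$ is also a function of $x_M$. For every $j \in P$ there is a $v \in I$ with $r((P \setminus \{j\}) \cup \{v\}) = |P|$, which means that $\partial_j g_v(x_P(z)) \neq 0$. Hence some linear combination $g$ of the $g_v$ has no vanishing partial derivative at $x_P(z)$. We extend $g$ to $\R^P$ by a cut-off and let $Z$ be uniform on a small ball around $z$. Then $g(X_P)$ is a function of $X_M$, so $M$ is a Markov blanket.

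In the factor model, every set of fewer than $d$ covariates is a flat, and its rank equals its size. For $|P|,|M| < d$, condition~\eqref{eq:replace} therefore says that $j \in M$ for all $j \in P$. Since $P$ is itself a Markov blanket, Corollary~\ref{cor:factor} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dim}}
\begin{proof}
We use the notation of Step~4. By (a) and (F1), there is a small ball in $\Omega$ on which $\pi$ is a submersion and $\pi = \varphi(x_A) = \psi(x_B)$, with smooth and globally defined $\varphi$ and $\psi$. So $\kappa(A,B) \geq r(I)$.

For the converse, let $\varphi$ and $\psi$ be smooth maps into $\R^k$ with $k > r(I)$. Put $h = \varphi(x_A)$ and $\Omega^* = \{z \in \Omega : h(z) = \psi(x_B(z))\}$. If a smooth function vanishes almost everywhere on $\Omega^*$, its gradient vanishes at all Lebesgue density points of $\Omega^*$. This has two consequences. First, $\hat \xi h = 0$ almost everywhere on $\Omega^*$, for all polynomial $\xi$ in $\T_K$ or in $\T_L$. Second, this property passes to brackets, and hence to all of $\mathcal{L}$. By (b), the rank of $Dh$ is at most $r(I) < k$ almost everywhere on $\Omega^*$. By Sard's theorem, $h$ maps almost all of $\Omega^*$ into a null set. Thus $\kappa(A,B) \leq r(I)$.

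For linear mechanisms with generic coefficients, the row spaces of $Dx_A$ and $Dx_B$ intersect in dimension $r(A) + r(B) - r(A \cup B)$, by (L). The linear forms in this intersection give the lower bound. Almost everywhere on $\Omega^*$, the rows of $Dh$ lie in this intersection, and Sard's theorem gives the upper bound as before.
\end{proof}

\end{document}
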